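# Sharp Learning Curves for Nearly Realizable Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Blitzer, Crammer, Kulesza, Pereira and Wortman bound the target error of learners that minimize a convex combination of source and target risk. Their bound suggests that source data stop helping after about $d/\Delta^2$ target labels, where $d$ is the VC dimension and $\Delta$ is the $\mathcal H\Delta\mathcal H$-distance. We determine how far it can be improved when the combined error $\lambda$ of the ideal hypothesis is small. Suppose the learner has unlimited source data and its only target data are $m$ labeled examples. The minimax expected target error over classes of VC dimension $d$ is then

$$(1+o(1))\,\frac{\mathbb E\min\{\mathrm{Bin}(m+1,\Delta/2),\,d\}}{m+1}$$

whenever this quantity tends to zero and $\lambda$ is negligible beside it. For large $d$, the phase transition is at $2d/\Delta$ labels. Convex combinations do not attain this curve. For $\lambda=0$ and small $\Delta$, their worst-case error stalls at $\Delta/4$ until about $4d\ln(1/\Delta)/\Delta$ labels. We also find the leading constant for finite samples from any number of sources that share a perfect hypothesis with the target, when their total variation distances to it are at most of the order of the inverse total sample size.

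## 1 Introduction

A learner with plentiful source data and a few target labels must decide how much to trust each. Blitzer et al. [3] study learners that minimize a weighted average of the two empirical risks. With unlimited source data and the best weight, their bound on excess target error is of order $\min\{\Delta+\lambda,\sqrt{d/m}\}$, up to logarithms. It has a phase transition, beyond which the best weight discards the source. They remark that the dependence on sample size can be improved when $\lambda=0$.

Standard fast-rate arguments improve the exponent. They do not say whether two kinds of data together beat the better one alone, whether the transition is real, or where it lies. These questions depend on leading constants.

Our main result gives the leading constant of the minimax error when $\lambda$ is negligible. The upper bound comes from a one-inclusion predictor anchored at a classifier trained on the source. The lower bound comes from a class of nested linear equations over a finite field. We then compute the worst-case error of convex combinations for $\lambda=0$, outside a crossover window, and find a long plateau that the optimal learner avoids. Finally, we treat finite samples from several sources, with distances measured in total variation.

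## 2 A Minimax Model of Domain Adaptation

We use the setting of [3]. A domain consists of a distribution $\mathcal D$ on $\mathcal X$ and a function $f:\mathcal X\to[0,1]$ giving the probability of label 1. The source and target errors of a classifier are $\epsilon_S$ and $\epsilon_T$. For a class $\mathcal H$ of binary hypotheses,

$$d_{\mathcal H\Delta\mathcal H}(\mathcal D_S,\mathcal D_T)=2\sup_{h,h'\in\mathcal H}\big|\mathcal D_S(h\ne h')-\mathcal D_T(h\ne h')\big|.$$

A pair of domains is *$(\Delta,\lambda)$-admissible* if this distance is at most $\Delta$ and some $h^*\in\mathcal H$ has $\epsilon_S(h^*)+\epsilon_T(h^*)\le\lambda$. By the triangle inequality, as in [3, Appendix A], every $g\in\mathcal H$ then satisfies

$$\epsilon_T(g)\le\epsilon_S(g)+\Delta/2+\lambda. \tag{1}$$

We assume that minima over $\mathcal H$ are attained and make the usual measurability assumptions. All our lower bounds use finite spaces.

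The learner knows $\mathcal H$, $\Delta$, $\lambda$ and the entire source domain. It receives $m\ge1$ independent labeled target examples and no other target data. It may randomize and may output any classifier. The minimax error is

$$R(d,m,\Delta,\lambda)=\sup_{\mathrm{VC}(\mathcal H)\le d}\ \inf_{\text{learners}}\ \sup_{\text{admissible pairs}}\mathbb E\,\epsilon_T(\hat h).$$

For $d\ge1$ and $r\in[0,1]$, define

$$F_m(r)=\frac{\mathbb E\min\{\mathrm{Bin}(m+1,r),d\}}{m+1}=\int_0^r\Pr[\mathrm{Bin}(m,u)<d]\,du .$$

The two forms agree by differentiation in $r$. The function $F_m$ is nondecreasing, concave and 1-Lipschitz. Appendix A shows that

$$\Big(1-\frac1{2\sqrt d}\Big)s\le F_m(r)\le s,\qquad\text{where } s=\min\Big\{r,\frac d{m+1}\Big\}. \tag{2}$$

Our first result combines an arbitrary classifier with target labels.

**Theorem 1** *Let $\mathcal H$ have VC dimension at most $d$, and let $g$ be any classifier. There is a learner, depending only on $\mathcal H$ and $g$, such that on every target domain where some $h^*\in\mathcal H$ has zero error,*

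$$\mathbb E\,\epsilon_T(\hat h)\le F_m(\epsilon_T(g)).$$

The proof is in Appendix A. The learner is not told how good $g$ is. Even so, its expected error never exceeds that of $g$, and it never exceeds the target-only guarantee $d/(m+1)$ of [11].

When $\lambda=0$, we take $g$ with zero source error and obtain $F_m(\Delta/2)$ from (1). If $g$ is instead fitted to $m_S\ge2d$ source examples, Lemma 4 in Appendix C shows that the bound grows by only $O\big((d/m_S)\ln(m_S/d)\big)$.

## 3 Matching Bounds for Source and Target Data

The main theorem rests on two lemmas. One makes Theorem 1 tolerate noise at almost no cost in the leading constant. The other supplies hard instances. All proofs for this section are in Appendix B.

**Lemma 1** *Let $1/\delta\ge10$ be an integer and let $m\ge1/\delta$. There is a learner, depending only on $\mathcal H$, $g$ and $\delta$, such that on every target domain*

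$$\mathbb E\,\epsilon_T(\hat h)\le(1+10\delta)F_m(\epsilon_T(g))+\frac{4\delta^2}m+C_\delta\min_{h\in\mathcal H}\epsilon_T(h),$$

*where $C_\delta$ depends only on $\delta$.*

For the hard instances, fix a prime $q\ge3$ and a number of *levels* $b$. The space $\mathcal X$ contains a point $\perp$ and all triples $(t,a,y)$ with

$$t\in\{1,\dots,b\},\qquad a\in\mathbb F_q^d,\qquad y=(y_t,\dots,y_b)\in\mathbb F_q^{\,b-t+1}.$$

For $p=(p_1,\dots,p_b)\in(\mathbb F_q^d)^b$, set $h_p(\perp)=0$ and

$$h_p(t,a,y)=1\iff y_j=\langle p_j,a\rangle\ \text{ for all } j\ge t .$$

Each hypothesis has exactly $q^d$ positive points on each level.

Fix $\mu>0$ and $\pi\in\{1/(q-1),\,1\}$. Put $\rho=b\mu$ and assume

$$\rho\,\big(1+\pi(q^b-1)\big)\le1. \tag{3}$$

For $0\le k\le b$, the distribution $P_{p,k}$ assigns:

- mass $\mu q^{-d}$ to each positive point of $h_p$ of level greater than $k$, and mass 0 to its other positive points;
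- mass $\pi\mu q^{-d}$ to each negative point other than $\perp$;
- the remaining mass to $\perp$.

Condition (3) makes the remaining mass nonnegative and implies $\rho\le1/2$.

**Lemma 2** *The class $\{h_p\}$ has VC dimension at most $d$. Fix $k_1,\dots,k_m$ and draw $p$ uniformly. Give a learner $m$ independent examples labeled by $h_p$, the $i$-th drawn from $P_{p,k_i}$. Its expected error under $P_{p,0}$ is at least*

$$\sigma\Big(1-\frac1q\Big)\,\mu\sum_{t=1}^b\Pr[N_t<d].$$

*Here $N_t$ is a sum of independent Bernoulli variables with means $(t-k_i)_+\mu$, and*

$$\sigma=1-\frac{2m\rho}{q-1}\ \text{ if }\pi=\frac1{q-1},\qquad \sigma=1-\frac1{(q-1)(1-2\rho)^m}\ \text{ if }\pi=1 .$$

A positive point stays ambiguous until the learner has seen $d$ positive examples at its level or below. A small $\pi$ spreads the confusable negative points over many hypotheses, which keeps the $\mathcal H\Delta\mathcal H$-distance small.

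**Theorem 2** *For every $\delta\in(0,1)$ there are $\eta>0$ and $C$, depending only on $\delta$, with the following property. For all $d,m\ge1$, $\Delta\in(0,2]$ and $\lambda\in[0,1/2]$ with $\min\{\Delta/2,\,d/(m+1)\}\le\eta$,*

$$\max\big\{(1-\delta)F_m(\Delta/2),\ \lambda\big\}\ \le\ R(d,m,\Delta,\lambda)\ \le\ (1+\delta)F_m(\Delta/2)+C\lambda .$$

Thus $R\sim F_m(\Delta/2)$ whenever $F_m(\Delta/2)\to0$ and $\lambda=o(F_m(\Delta/2))$, however $d$, $m$ and $\Delta$ vary. In this regime the same formula holds for excess error, since the best target error is at most $\lambda$. For larger $\lambda$, the theorem determines the total error up to a constant factor.

The bounds of [3] use unlabeled samples to estimate $\Delta$, which our learner already knows. Other uses of such samples can do no better than halve the effective distance.

**Proposition 1** *Fix $d$, let $\lambda=0$, and suppose the learner also knows $\mathcal D_T$. As $\min\{\Delta,d/m\}\to0$, the minimax error is at least $(1-o(1))F_m(\Delta/4)$.*

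## 4 The Phase Transition

Let $\lambda=0$ throughout this section. A learner that ignores the source must handle every realizable target, because the source may equal the target. By Theorem 2 with $\Delta=2$, the best such learner has worst-case error $(1+o(1))d/m$ as $m/d\to\infty$.

For large $d$, inequality (2) shows that the optimal curve is close to $\min\{\Delta/2,\,d/(m+1)\}$. It has a corner at $m\approx2d/\Delta$. For fixed $d$, the corner is rounded. If $m\to\infty$ and $m\Delta/2\to x\in(0,\infty)$, then

$$mR\to\mathbb E\min\{\mathrm{Poi}(x),d\}<\min\{x,d\}.$$

So at every finite $x$, using both kinds of data is strictly better than using either alone. At $x=d$, the error falls by the factor $1-e^{-d}d^d/d!$.

Now consider the minimizers over $\mathcal H$ of $\alpha\hat\epsilon_T+(1-\alpha)\epsilon_S$. This is the rule of [3] with unlimited source data.

**Theorem 3** *Let $\lambda=0$ and $G=\min\big\{\frac\Delta4,\ \frac dm\ln\frac md\big\}$. For every $\delta\in(0,1)$ there is $K$ such that the following hold whenever $m\Delta\ge Kd$.*

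*(a) For every class of VC dimension at most $d$, every admissible pair and every $\alpha\in(0,1)$, the worst minimizer has expected target error at most $(1+\delta)G$.*

*(b) For some class of VC dimension $d$, every learner of Section 2 that outputs a member of the class has expected target error at least $(1-\delta)G$ on some admissible pair.*

The proof is in Appendix C. Part (b) covers every way of choosing $\alpha$ and breaking ties from the learner's data.

Let $m^*$ be the larger solution of $(d/m)\ln(m/d)=\Delta/4$, so that $m^*\sim4d\ln(1/\Delta)/\Delta$. As $\Delta\to0$, the worst-case errors are as follows, each up to a factor $1+o(1)$.

| Target labels | Optimal learner | Best convex combination |
|---|---|---|
| $m\ll d/\Delta$ | $\Delta/2$ | $\Delta/2$ |
| $d/\Delta\ll m\le m^*$ | $d/m$ | $\Delta/4$ |
| $m\ge m^*$ | $d/m$ | $(d/m)\ln(m/d)$ |

The first row follows from (1) and Theorem 2. The transition described in [3] therefore does occur for convex combinations, in every dimension, and it occurs at $m^*$. By that point their worst-case error exceeds the optimum by a factor of about $\ln(1/\Delta)$.

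## 5 Learning from Several Sources

Suppose there are $N$ sources, and one hypothesis in $\mathcal H$ has zero error on all of them and on the target. With unlimited source data, choose $g$ with zero error on every source and apply (1) to each mixture $\mathcal D_\alpha$ of the sources. Theorem 1 gives expected error at most

$$F_m\Big(\tfrac12\min_\alpha d_{\mathcal H\Delta\mathcal H}(\mathcal D_\alpha,\mathcal D_T)\Big),$$

and the learner never has to find the best mixture.

Now let source $j$ supply only $m_j$ labeled examples, with $m=\sum_jm_j$, and give the learner no other data. Assume

$$\sup_A|\mathcal D_j(A)-\mathcal D_T(A)|\le r_j .$$

A labeled target sample counts as a source with $r_j=0$. Let $R_{\rm TV}$ be the minimax expected target error over classes of VC dimension at most $d$, with the $r_j$ known. Define

$$Q(x)=\Pr[\mathrm{Poi}(x)<d],\qquad L(u)=\sum_jm_j(u-r_j)_+,\qquad \Phi=\int_0^\infty Q(L(u))\,du .$$

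**Theorem 4** *Fix $d$ and $C$. As $m\to\infty$, we have $R_{\rm TV}=(1+o(1))\,\Phi$, uniformly over $N$, the sizes $m_j$, and all distances $r_j\le C/m$. The upper bound is attained by the learner of Theorem 1, with any fixed $g$, run on the pooled sample. It uses neither the $r_j$ nor any weights.*

The proof is in Appendix D. The scale $r_j=O(1/m)$ is the one at which shift and sampling error are comparable. The theorem allows each example to come from its own source, which is a motivating case in [3].

For one source at distance $r$ and $\beta m$ target examples, the formula becomes

$$\Phi=\frac dm+(1-\beta)\,\frac{\mathbb E\min\{\mathrm{Poi}(\beta mr),d\}}{\beta m}.$$

The first term is the error if all examples came from the target. The second is the cost of drawing a fraction $1-\beta$ of them from the source.

Total variation dominates $\frac12d_{\mathcal H\Delta\mathcal H}$, so the lower bound also holds under $\mathcal H\Delta\mathcal H$ constraints. We prove the upper bound only for total variation.

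## 6 Related Work

The convex-combination bounds appear in [3] and its journal version [2]. Crammer et al. [6] study which sources to include, and Mansour et al. [18] study the choice of a mixture from target labels. The closest minimax results are those of Hanneke and Kpotufe [8, 9], who determine rates up to constant and logarithmic factors in terms of transfer exponents. At that resolution, the single-source rate is the better of the source-only and target-only rates. The effects in Section 4 are finer than this. The impossibility results for adaptation in [9, 10] use noisy labels. Chen and Feng [5] show a limit of nonnegative reweighting when source labels oppose target labels, whereas in Theorem 3 the labels agree.

The one-inclusion predictor, its edge-counting induction and the bound $d/(m+1)$ are due to Haussler, Littlestone and Warmuth [11]. Our addition is an orientation that respects the VC dimension and the distance to $g$ at every vertex simultaneously. Li, Long and Srinivasan [16] proved that $d/m$ is asymptotically optimal without a source, which is the case $\Delta=2$, $\lambda=0$ of Theorem 2. Long [17] analyzed one-inclusion prediction under drift and noise, up to constant factors.

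Running a realizable learner on many candidate samples and then validating is a known device; see Hopkins et al. [12]. The logarithmic penalty for proper learners is also known [1, 4], and the class in Theorem 3(b) is a standard coupon-collector construction. The sharp $\varepsilon$-net argument comes from Komlós, Pach and Woeginger [14]. What Theorem 3 adds is the plateau at $\Delta/4$ and the resulting location of the transition.

## 7 Conclusion

We have found the leading constant of the minimax error for adaptation from unlimited source data when $\lambda$ is negligible. For $\lambda=0$ it places the phase transition at $2d/\Delta$ for the optimal learner in high dimension, against $4d\ln(1/\Delta)/\Delta$ for convex combinations.

Our guarantees are in expectation, and our learners need not be computationally efficient. We have not determined the leading constant when $\lambda$ is comparable to $F_m(\Delta/2)$, when unlabeled target data are plentiful, or when the two labeled samples have similar sizes and only the $\mathcal H\Delta\mathcal H$-distance is bounded.

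## A Proof of Theorem 1

An *edge* of $V\subseteq\{0,1\}^n$ is a pair of members that differ in exactly one coordinate. Write $e(V)$ for the number of edges and $|v|$ for Hamming weight.

**Lemma 3** *Let $V\subseteq\{0,1\}^n$ have VC dimension at most $d$, and let $g\in\{0,1\}^n$. Each edge can be charged to one of its endpoints so that every $v\in V$ receives at most $\min\{d,|v\oplus g|\}$ charges.*

**Proof:** By flipping coordinates, assume $g=0$. Give each $v$ exactly $\min\{d,|v|\}$ slots. By Hall's theorem, edges can be matched to slots at their endpoints provided that

$$e(U)\le\sum_{v\in U}\min\{d,|v|\} \tag{4}$$

for every $U$ of VC dimension at most $d$.

We prove (4) by induction on $n$. If $n=0$ or $d=0$, there are no edges. Otherwise let $U_c=\{w:(w,c)\in U\}$, and put $A=U_0\cup U_1$ and $B=U_0\cap U_1$. Then $\mathrm{VC}(A)\le d$ and $\mathrm{VC}(B)\le d-1$. An edge of both $U_0$ and $U_1$ is an edge of $B$, so

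$$e(U)\le e(A)+e(B)+|B|\le\sum_{w\in A}\min\{d,|w|\}+\sum_{w\in B}\min\{d,|w|+1\}.$$

Match each $w$ in the first sum to its lightest extension in $U$, and each $w$ in the second sum to $(w,1)$. This uses every member of $U$ once and proves (4). ∎

For every finite $Y\subseteq\mathcal X$, fix such a charging for $\mathcal H|_Y$ and $g|_Y$. To predict at $x$, let $Y$ consist of $x$ and the training points. At most two members of $\mathcal H|_Y$ agree with the training labels.

- If there is one, predict with it.
- If there are two, they form an edge. Predict with the endpoint that is not charged.
- If there is none, predict 0.

Draw $m+1$ target points, labeled by $h^*$, and predict each from the other $m$. All these predictions use the same $Y$. A mistake can occur only at a point that appears once, and only if the edge in that coordinate is charged to $h^*|_Y$. The number of mistakes is therefore at most $\min\{d,Z\}$, where $Z\sim\mathrm{Bin}(m+1,\epsilon_T(g))$ counts the errors of $g$. By exchangeability, each prediction is wrong with probability at most $F_m(\epsilon_T(g))$. ∎

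**Proof of (2).** The upper bound is immediate. If $d\ge m+1$, then $F_m(r)=r=s$. Otherwise take $r_0=d/(m+1)$ and $Z\sim\mathrm{Bin}(m+1,r_0)$. Then

$$\mathbb E\min\{Z,d\}=d-\tfrac12\mathbb E|Z-d|\ge d-\tfrac12\sqrt d .$$

This proves the lower bound at $r_0$. Monotonicity extends it to $r\ge r_0$, and concavity extends it to $r\le r_0$. ∎

## B Proof of the main theorem

### B.1 Proof of Lemma 1

We use the guarantee for Hedge [7]. With losses in $[0,1]$, rate $\delta$ and initial weights $w_e$ summing to at most 1, its cumulative expected loss is at most

$$\frac{\delta L_e+\ln(1/w_e)}{1-e^{-\delta}}\le(1+\delta)L_e+\frac2\delta\ln\frac1{w_e}$$

for every expert $e$ with cumulative loss $L_e$.

**The learner.** Reserve $\lceil\delta m\rceil$ examples for validation. For each $1\le k\le m$, fix a partition of the remaining indices into $k/\delta$ blocks, possibly empty, each of size at most $\delta m/k+1$. For each choice of $k$ blocks, form an expert by deleting those blocks and running the learner of Theorem 1 on the rest. For $k=0$ there is one expert, which deletes nothing.

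Give an expert with parameter $k$ the weight $(1-\delta^4)\delta^{4k}/\binom{k/\delta}{k}$. These weights sum to at most 1, and

$$\ln(1/w_e)\le2\delta^4+k\ln(e/\delta^5).$$

Run Hedge on the validation examples, pick a uniformly random round, and output an expert drawn from that round's distribution. Conditional on the training examples, the expected target error is at most

$$(1+\delta)\epsilon_T(e)+\frac{2\ln(1/w_e)}{\delta^2m}\qquad\text{for every expert }e. \tag{5}$$

**A good expert.** Let $h_T$ minimize target error, and put $\nu=\epsilon_T(h_T)$. We may assume $\nu<1$. Call an example *noisy* if $h_T$ mislabels it. Let $k$ be the number of noisy training examples, so $\mathbb Ek\le m\nu$. Using only their positions, choose an expert $e$ with parameter $k$ that deletes them all. The expectation of the second term of (5) is at most

$$\frac{4\delta^2}m+\frac{2\nu}{\delta^2}\ln\frac e{\delta^5}.$$

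Let $\mathcal D'$ be the law of an example conditioned on not being noisy, and let $r'$ be the error of $g$ under $\mathcal D'$. Then $(1-\nu)r'\le\epsilon_T(g)$. Given the noisy positions, the $m'$ examples kept by $e$ are independent draws from $\mathcal D'$. By Theorem 1 and concavity, the conditional expected error of $e$ is at most

$$\nu+(1-\nu)F_{m'}(r')\le\nu+F_{m'}(\epsilon_T(g)).$$

The event $k>\delta m$ has probability at most $\nu/\delta$. Outside it, $m'+1\ge(1-3\delta)m$. Since $(m+1)F_m$ is nondecreasing in $m$,

$$F_{m'}\le\frac{m+1}{m'+1}F_m\le\frac{1+\delta}{1-3\delta}F_m .$$

Substitute into (5) and use $(1+\delta)^2/(1-3\delta)\le1+10\delta$. ∎

### B.2 Proof of Lemma 2

**VC dimension.** Suppose $d+1$ points $(t_i,a_i,y^{(i)})$ are shattered. Take a nontrivial linear dependence among the $a_i$, and let $i_0$ have the largest level in its support. Let $h_p$ label all the points 1, and let $h_{p'}$ label all but $i_0$ with 1.

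For every $j\ge t_{i_0}$, the vector $p_j-p'_j$ is orthogonal to each other $a_i$ in the support. It is therefore orthogonal to $a_{i_0}$. So $h_{p'}$ also labels $i_0$ with 1, which contradicts shattering.

**Pairing hypotheses.** The probability of a labeled sample $S$ is a number $W(S)$, independent of $p$, if $h_p$ is consistent with $S$. Otherwise it is zero.

For $z=(t,a,y)$, call $(S,z)$ *free* if $a$ lies outside the span of the vectors of the positive examples in $S$ of level at most $t$. For each free pair, fix $w$ orthogonal to those vectors with $\langle w,a\rangle=1$.

Suppose $h_p$ is consistent with $S$ and $h_p(z)=1$. For nonzero $c\in\mathbb F_q$, obtain $p^c$ by adding $cw$ to $p_t$. Then $h_{p^c}(z)=0$, while $h_{p^c}$ still labels every positive example of $S$ with 1. Let $J$ count the values of $c$ for which $h_{p^c}$ is consistent with all of $S$.

For fixed $(S,z)$, the map $(p,c)\mapsto p^c$ is injective, because $c=\langle p^c_t,a\rangle-y_t$. Suppose the learner, given $S$, predicts 1 at $z$ with probability $\varphi$. In the sum of its risks over all hypotheses, $p$ and its $J$ consistent alternatives contribute

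$$W(S)\,\mu q^{-d}\big(1-\varphi+\pi J\varphi\big)\ge W(S)\,\mu q^{-d}\min\{1,\pi J\}$$

at $(S,z)$. By injectivity, no term is counted twice. So, with $z\sim P_{p,0}$, the average risk is at least

$$\mathbb E\Big[\mathbf 1\{h_p(z)=1,\ (S,z)\text{ free}\}\,\min\{1,\pi J\}\Big]. \tag{6}$$

**Consistent alternatives.** Condition on $p$, on $z$, and on the positions and values of the positive examples. We may take $w$ to depend only on $z$ and the positive examples. The negative examples remain independent. The alternative $p^c$ is consistent unless one of them falls in

$$A_c=\{h_{p^c}=1,\ h_p=0\}.$$

Each does so with probability at most $\pi\rho/(1-\rho)\le2\pi\rho$.

If $\pi=1/(q-1)$, then $\pi J\le1$, and a union bound gives $\mathbb E[\pi J]\ge1-2m\pi\rho=\sigma$.

Now let $\pi=1$. A point $(t',a',y')\in A_c$ has $t'\le t$, $\langle w,a'\rangle\ne0$ and $y'_t=\langle p_t,a'\rangle+c\langle w,a'\rangle$. This determines $c$, so the sets $A_c$ are disjoint. The events that they are missed are therefore pairwise negatively correlated, and $\operatorname{Var}J\le\mathbb EJ$. Chebyshev's inequality gives $\Pr[J=0]\le1/\mathbb EJ\le1-\sigma$.

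**Probability of being free.** The point $z$ is positive and of level $t$ with probability $\mu$. Its vector is then uniform and independent of $S$. The number of positive examples of level at most $t$ is distributed as $N_t$. When this number is below $d$, the pair is free with probability at least $1-1/q$. Substituting into (6) proves the lemma. ∎

### B.3 Proof of Theorem 2

Write $r=\Delta/2$, $F=F_m(r)$ and $s=\min\{r,d/(m+1)\}$. By (2), $F\le s\le2F$. It suffices to obtain factors $1\pm O(\delta)$, with $1/\delta\ge10$ an integer.

**Upper bound.** Let $g$ minimize source error. By (1), $\epsilon_T(g)\le r+2\lambda$. If $mr\le\delta$, output $g$. This suffices because $F\ge r(1-mr)\ge(1-\delta)r$.

Otherwise $s\ge\delta/m$. Taking $\eta\le\delta^2$ then forces $m\ge1/\delta$, and we have $4\delta^2/m\le8\delta F$. Lemma 1 and $F_m(\epsilon_T(g))\le F+2\lambda$ give the bound.

**The lower bound $\lambda$.** Put both domains on one point, with $f_S=0$ and $f_T=\lambda$, and let $\mathcal H$ contain the zero function. Every classifier has target error at least $\lambda$.

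**The lower bound $F$.** Use Lemma 2 with $\pi=1/(q-1)$ and all $k_i=0$. The target is $P_{p,0}$, labeled by $h_p$. The source is the point mass at $\perp$ with label 0, so it reveals nothing about $p$.

Every hypothesis labels at most $\pi\rho$ of target mass positive outside the positive set of $h_p$. Two hypotheses therefore disagree on target mass at most $\rho(1+2\pi)$. So the pair is $(\Delta,0)$-admissible if

$$\rho\le\frac{q-1}{q+1}\,r. \tag{7}$$

Put $\psi(u)=\Pr[\mathrm{Bin}(m,u)<d]$. Then $\Pr[N_t<d]=\psi(t\mu)$.

*Case $d\ge\delta^{-3}$.* Take $b=1$ and $\rho=(1-\delta)s$. Condition (3) reads $\rho\le1/2$, whatever the value of $q$. Chebyshev's inequality gives $\psi(\rho)\ge1-1/(\delta^2d)\ge1-\delta$. For large $q$, condition (7) holds and Lemma 2 gives error at least $(1-\delta)^3s\ge(1-\delta)^3F$.

*Case $d<\delta^{-3}$.* Choose, in order:

- $K\ge4$ with $32e^{-K/16}\le\delta$;
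- an integer $b\ge2K/\delta$;
- a prime $q$ with $q-1\ge2K\delta^{-4}$.

Set

$$r_1=\min\Big\{r,\frac{Kd}{m+1}\Big\},\qquad\rho=\frac{q-1}{q+1}\,r_1 .$$

Then (7) holds and $\sigma\ge1-\delta$. Since $\rho\le Ks$, condition (3) holds once $\eta$ is small enough in terms of $\delta$.

Because $\psi$ is nonincreasing and $F_m$ is concave,

$$\mu\sum_{t=1}^b\psi(t\mu)\ge F_m(\rho)-\mu\ge\frac{q-1}{q+1}F_m(r_1)-\delta F .$$

If $r_1=r$, we are done. Otherwise $s=d/(m+1)$, and every $u\ge r_1$ satisfies $mu\ge Kd/2\ge2d$. The Chernoff bound gives $\psi(u)\le e^{-mu/8}$, so

$$F-F_m(r_1)\le\frac8me^{-K/16}\le32e^{-K/16}F\le\delta F .$$

Lemma 2 now gives error at least $(1-O(\delta))F$. ∎

### B.4 Proof of Proposition 1

Repeat the last case with $r=\Delta/4$, $\pi=1$ and $\rho=r_1$. The marginal $P_{p,0}$ no longer depends on $p$, so knowing it reveals nothing. Every hypothesis has positive mass $\rho$, so disagreements have mass at most $2\rho\le\Delta/2$.

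For $\rho\le1/4$ we have $(1-2\rho)^m\ge e^{-4Kd}$. Hence $\sigma\ge1-\delta$ once $q$ is large in terms of $d$ and $\delta$. Condition (3) holds in the limit, and the remaining estimates are unchanged. ∎

## C Proof of Theorem 3

We include the argument of [14] in a form that is uniform in $d$.

**Lemma 4** *Let a family of sets have VC dimension at most $d$, and draw $n\ge d$ independent points. The expected supremum of the probabilities of the sets that contain no sample point is at most $\kappa(n/d)$, where*

$$\kappa(x)=\min_{k\in\mathbb N,\ k\ge1}\frac{k+1}k\cdot\frac{\ln((k+1)x)+4}x=(1+o(1))\frac{\ln x}x\quad\text{as }x\to\infty.$$

**Proof:** Draw $kn$ further points. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [13]. So a missed set of probability at least $u$ contains at least $ukn-1$ of the new points with probability at least $1/2$.

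By Sauer's lemma, the combined sample has at most $(e(k+1)n/d)^d$ traces. Under a random permutation, a trace with $j$ points avoids the first $n$ positions with probability at most $(k/(k+1))^j\le e^{-j/(k+1)}$. The probability that some set of probability at least $u$ is missed is therefore at most

$$2\big(e(k+1)n/d\big)^d\exp\Big(-\frac{ukn-1}{k+1}\Big).$$

Integrate the minimum of this bound and 1 over $u\ge0$. For the asymptotic form, take $k=\lceil\ln x\rceil$. ∎

Since $\Delta\le2$, the hypothesis $m\Delta\ge Kd$ makes $x=m/d$ large. Below, $o(1)$ refers to $K\to\infty$ with $\delta$ fixed. It again suffices to obtain factors $1\pm O(\delta)$.

**Part (a).** The minimizers are exactly the hypotheses with zero source error that fit the target sample. Lemma 4, applied to the sets $E_h=\{h\ne h^*\}$, bounds the expected error of the worst one by $(1+o(1))(\ln x)/x$.

For the other bound, let $r=\Delta/2$. Hypotheses with zero source error agree almost surely on the source, so any two of them disagree on target mass at most $r$. Call such a hypothesis *bad* if its target error exceeds $(1+\delta)r/2$. If none is bad, we are done.

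Otherwise fix a bad $h_0$. Then $r/2<\mathcal D_T(E_{h_0})\le r$, and every bad $h$ satisfies

$$\mathcal D_T(E_h\cap E_{h_0})=\tfrac12\big(\mathcal D_T(E_h)+\mathcal D_T(E_{h_0})-\mathcal D_T(h\ne h_0)\big)>\delta r/2 .$$

So every bad $h$ has conditional error above $\delta/2$ inside $E_{h_0}$.

With probability $1-o(1)$, at least $mr/4\ge Kd/8$ sample points fall in $E_{h_0}$. Apply Lemma 4 to the conditional distribution on $E_{h_0}$, followed by Markov's inequality. With probability $1-o(1)$, no bad hypothesis fits the sample. On the remaining event, the error is at most $r$. The expected error is thus at most $(1+\delta+o(1))\Delta/4$.

**Part (b).** Let $\rho=(1-\delta)G$ and $k=\lceil1/\rho\rceil$, and take $\mathcal X=\{\perp\}\cup([d]\times[k])$. For $v\in[k]^d$, let $h_v$ be positive exactly at the points $(i,v_i)$. This class has VC dimension $d$.

The target for $v$ puts mass $\rho/d$ on each negative grid point and the rest on $\perp$. The source is the point mass at $\perp$. Both are labeled by $h_v$. Two hypotheses disagree on target mass at most $2\rho\le\Delta/2$, so the pair is admissible.

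Draw $v$ uniformly. Given the sample, $v_i$ is uniform on the $J_i$ unseen points of row $i$. An output $h_{\hat v}$ pays $\rho/d$ for each row with $\hat v_i\ne v_i$. Its expected error is therefore at least $\rho\,(1-\mathbb E[1/J_1])$.

The variable $J_1-1$ counts empty cells among $k-1$ disjoint cells. Its mean is $\nu=(k-1)(1-\rho/d)^m$, and its variance is at most $\nu$. Chebyshev's inequality gives $\mathbb E[1/J_1]\le6/\nu$. Finally, $\rho\le(1-\delta)(\ln x)/x$, so

$$\nu\ge\Big(\frac x{\ln x}-1\Big)\,x^{-(1-\delta)/(1-\rho)}\longrightarrow\infty .\qquad∎$$

## D Proof of Theorem 4

Index the examples by $i=1,\dots,m$, and write $\mathcal D_i$ and $r_i$ for the distribution and distance of the source of example $i$. Then $L(u)=\sum_i(u-r_i)_+$ lies between $(mu-C)_+$ and $mu$. Since $\int_0^xQ=\mathbb E\min\{\mathrm{Poi}(x),d\}$,

$$d/m\le\Phi\le(d+C)/m .$$

It therefore suffices to prove both bounds up to $o(1/m)$. We use Le Cam's inequality [15]: a sum of independent Bernoulli variables with means $\theta_i$ is within total variation $\sum_i\theta_i^2$ of the Poisson law with the same mean.

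### D.1 Lower bound

Apply Lemma 2 with $\pi=1/(q-1)$, $\rho=K/m$ for a constant $K>C$, and $k_i=\lfloor r_i/\mu\rfloor$. The total variation between $P_{p,k_i}$ and $P_{p,0}$ is $k_i\mu\le r_i$. For fixed $K$, $b$ and $q$, condition (3) holds for large $m$.

The mean of $N_t$ is at most $L((t+1)\mu)$. By Le Cam's inequality,

$$\Pr[N_t<d]\ge Q\big(L((t+1)\mu)\big)-K^2/m .$$

Since $Q\circ L$ is nonincreasing,

$$\mu\sum_{t=1}^b\Pr[N_t<d]\ \ge\ \Phi-\frac{2K}{bm}-\frac1m\int_{K-C}^\infty Q-\frac{K^3}{m^2}.$$

Also $\sigma=1-2K/(q-1)$. Choose $K$, then $b$, then $q$ large, and let $m\to\infty$.

### D.2 Upper bound

Let $X_1,\dots,X_m$ be the training points and $X_0\sim\mathcal D_T$ the test point. Let $M_i$ indicate a mistake on $X_i$ when the predictor is trained on the other $m$ points. By Appendix A, $\sum_{i=0}^mM_i\le d$. We must bound $\mathbb EM_0$.

**The shared part of each source.** Let $c_i\in[0,1]$ be the density of the measure $\min\{\mathcal D_i,\mathcal D_T\}$ with respect to $\mathcal D_T$. Then $\int c_i\,d\mathcal D_T\ge1-r_i$. Generate each $X_i$ together with a flag $\xi_i\in\{0,1\}$ so that

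$$\Pr[X_i\in dx,\ \xi_i=1]=c_i(x)\,\mathcal D_T(dx).$$

The count $B=\sum_i(1-\xi_i)$ satisfies $\mathbb EB\le C$ and $\mathbb EB^2\le C+C^2$.

Attach to every point an independent uniform coordinate, which the predictor ignores. Using it to break ties, we obtain a rank function $V$, uniform on $[0,1]$ under $\mathcal D_T$, such that $\sum_ic_i=\ell(V)$ for a nondecreasing function $\ell\le m$. Then

$$\tilde L(u):=\int_0^u\ell=\sum_i\int_{V\le u}c_i\,d\mathcal D_T\ge L(u),\qquad\int_0^1(m-\ell)\le C .$$

Put $a(u)=\mathbb E[M_0\mid V(X_0)=u]$ and $a^*(u)=Q(\tilde L(u))$. Then $\mathbb EM_0=\int_0^1a$ and $\int_0^1a^*\le\Phi$.

**Exchanging the test point.** Weighted by $c_i(X_0)\xi_i$, the joint law of $(X_0,X_i)$ is symmetric. Exchanging the two points exchanges $M_0$ and $M_i$. Hence

$$\mathbb E\big[M_0\mathbf 1\{V(X_0)\le u\}\,c_i(X_0)\xi_i\big]\le\mathbb E\big[M_i\mathbf 1\{V(X_i)\le u\}\,\xi_i\big].$$

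Sum over $i$, and let $Z_u=\sum_i\xi_i\mathbf 1\{V(X_i)\le u\}$. This gives

$$\int_0^ua\ell\le\mathbb E\min\{Z_u,d\}+\mathbb E[M_0B]. \tag{8}$$

Taking $u=1$ shows that $m\,\mathbb EM_0\le d+2C$. By Cauchy–Schwarz, $\mathbb E[M_0B]=O(m^{-1/2})$.

The variable $Z_u$ is a sum of independent Bernoulli variables, each of mean at most $u$, with total mean $\tilde L(u)$. We claim that, uniformly in $u$,

$$\mathbb E\min\{Z_u,d\}\le\int_0^{\tilde L(u)}Q+o(1)=\int_0^ua^*\ell+o(1).$$

For $u\le m^{-2/3}$ this follows from Le Cam's inequality. For larger $u$, we have $\tilde L(u)\ge m^{1/3}-C$, so the integral is $d-o(1)$. Combining this with (8), there is a sequence $\gamma_m\downarrow0$, depending only on $d$ and $C$, such that

$$\int_0^u(a-a^*)\,\ell\le\gamma_m\qquad\text{for all }u\in[0,1]. \tag{9}$$

**Removing the factor $\ell$.** Fix $\delta\in(0,1/2)$ and let $w=1/\max\{\ell,\delta m\}$. This function is nonincreasing, so it is a nonnegative mixture of indicators of initial intervals, with total weight at most $1/(\delta m)$. By (9),

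$$\int_0^1(a-a^*)\,\ell w\le\frac{\gamma_m}{\delta m}.$$

The function $1-\ell w$ takes values in $[0,1]$ and vanishes outside the initial interval on which $\ell<\delta m$. That interval has length at most $2C/m$. On it, $\tilde L\le2C\delta$, so $a-a^*\le1-e^{-2C\delta}\le2C\delta$. Adding the two parts gives

$$\mathbb EM_0\le\Phi+\frac{\gamma_m}{\delta m}+\frac{4C^2\delta}m .$$

Let $m\to\infty$ and then $\delta\to0$. ∎
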